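# Sharp Error Thresholds for Maximizing Continuous DR-submodular Functions with Feasible Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, how much adversarial error a value oracle may have before DR-submodular maximization in dimension $d$ becomes intractable. When every query must be feasible, the threshold is $d^{-2/3}$ over down-closed convex sets and $d^{-1}$ over general convex sets, even those containing the origin. For monotone functions that may be queried anywhere in the cube, it is $d^{-1/2}$. Below these thresholds, one Frank-Wolfe method retains the coefficients $1-1/e$, $1/e$, $1/2$ and $(1-h)/4$ of the four standard problem classes, up to an arbitrarily small loss. Above them, polynomially many queries give no constant approximation, even for monotone functions, a known feasible set and unlimited computation. The exponents $2/3$ and $1$ also give the price of misspecification in DR-submodular bandits.

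## 1 Introduction

In applications of DR-submodular maximization, the objective is often measured by running a simulation or deploying an allocation. Only feasible allocations can be tried, and only values are observed. Pedramfar, Quinn and Aggarwal (2023) gave a unified algorithm for this model. It covers monotone and non-monotone functions over down-closed and general convex sets, provided the oracle is exact or unbiased.

A simulator has systematic error, however, and a real response curve has diminishing returns only approximately. Repeating a query removes neither error. It is therefore natural to ask how accurate the model must be for the guarantees to survive. For set functions on $d$ elements, Horel and Singer (2016) showed that errors slightly above $d^{-1/2}$ rule out any constant approximation. The same scale governs misspecified linear bandits over arbitrary action sets (Lattimore et al., 2020).

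We show that DR-submodular maximization with feasible queries is polynomially more fragile than this, and we find the exact exponents.

**Table 1: Largest tolerable oracle error, up to polylogarithmic factors.**

| Queries | Feasible set | Monotone coefficient | Non-monotone coefficient | Threshold |
|---|---|---|---|---|
| feasible | general | $1/2$, or $1-1/e$ if $\mathbf 0\in\mathcal K$ | $(1-h)/4$ | $d^{-1}$ |
| feasible | down-closed | $1-1/e$ | $1/e$ | $d^{-2/3}$ |
| unrestricted | any | $1-1/e$ | not treated | $d^{-1/2}$ |

Here $h=\min_{x\in\mathcal K}\|x\|_\infty$. The first two rows are the main results. The third is a baseline that isolates the cost of feasible queries.

The *main technical ideas* are the following.

(i) A DR-submodular function can perform sparse recovery on its own argument. We build one that recovers the weights expressing a query as a convex combination of vertices, and then cancels what those vertices reveal about the optimum. This gives the exponent $1$.

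(ii) Over a down-closed set, a function can discard the large feasible pieces of a query. The remainder has small Euclidean norm and reveals little. This gives the exponent $2/3$.

(iii) The matching algorithm for down-closed sets replaces the gradient by a concave model with two slopes per coordinate. The errors of one slope are controlled in $\ell_2$ and those of the other in $\ell_\infty$.

Our contributions are as follows.

**1.** We give one algorithm attaining every entry of Table 1 (Theorem 1).

**2.** We prove matching unconditional lower bounds (Theorem 2).

**3.** We show that misspecification $\eta$ costs $\tilde\Theta(d\eta)$ per round in DR-submodular bandits over general sets, and $\tilde\Theta(d^{2/3}\eta)$ over down-closed sets, for polynomial horizons and up to the trivial bound (Theorem 3).

**Related Work:** With exact feasible queries, Pedramfar and Aggarwal (2027) proved that $1/2$ and $1-1/e$ are optimal. The coefficient $(1-h)/4$ is also optimal (Mualem and Feldman, 2023), while $1/e$ can be improved (Aggarwal and Lu, 2026).

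The closest work on erroneous oracles is Horel and Singer (2016). Besides their lower bound, they show that greedy tolerates relative error $O(1/k)$ under a cardinality bound $k$. Hassidim and Singer (2017) study random and adversarial noise. Nie et al. (2023) and Aggarwal (2026) use tolerance to oracle error to obtain combinatorial bandit algorithms. For concave objectives, error of order $1/d$ is tolerable (Belloni et al., 2015), and lower bounds appear in Singer and Vondrák (2015) and Risteski and Li (2016). To our knowledge, no earlier lower bound for DR-submodular maximization excludes constant approximation at errors polynomially below $d^{-1/2}$.

Several ingredients are borrowed. Our Frank-Wolfe updates are those of Pedramfar et al. (2023), and the spherical estimator is from Flaxman et al. (2005). Combining superpolynomially many random sets with truncation follows Balcan and Harvey (2018). Enforcing submodularity by adding a strictly submodular term goes back to Narasimhan and Bilmes (2005). Measurements at geometrically spaced densities are familiar from sparse recovery (Gilbert et al., 2007).

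## 2 Background and Notation

Vector inequalities, the join $\vee$, the meet $\wedge$, the product $\circ$ and exponentials act coordinatewise. For $x\ge0$ we write $|x|=\sum_ix_i$ and $x(S)=\sum_{i\in S}x_i$. The Euclidean norm is $\|\cdot\|$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

A continuous function $F$ on $[0,1]^d$ is *DR-submodular* if it is concave in each coordinate and
$$F(x\vee y)+F(x\wedge y)\le F(x)+F(y).$$
This is equivalent to diminishing returns, and it implies concavity along nonnegative directions (Bian et al., 2017). A function is *$H$-smooth* if its gradient is $H$-Lipschitz. A set $\mathcal K$ is *down-closed* if $0\le y\le x\in\mathcal K$ implies $y\in\mathcal K$.

## 3 Offline Algorithms and Guarantees

### 3.1 Problem Setup

**Assumption 1.** The function $F:[0,1]^d\to[0,1]$ is DR-submodular and $H$-smooth, and $d\ge2$. The set $\mathcal K\subseteq[0,1]^d$ is closed, convex and known to the algorithm, and it has at least two points.

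Let $o$ maximize $F$ on $\mathcal K$, and put $\mathrm{OPT}=F(o)$. The query set $\mathcal Q$ is either $\mathcal K$ or $[0,1]^d$.

**Definition 1.** An *$\eta$-oracle* answers a query $x\in\mathcal Q$ by an independent sample with mean $\hat F(x)$ and variance at most $\sigma^2$. Here $\hat F$ is any fixed measurable function with $|\hat F-F|\le\eta\le1$ on $\mathcal Q$.

We use the four cases of Pedramfar et al. (2023). The last two columns are parameters of Algorithm 1 below.

| Case | Function and set | $\alpha$ | Directions $\mathcal D(z)$ | Step $\gamma$ |
|---|---|---|---|---|
| (A) | monotone, $\mathbf 0\in\mathcal K$ | $1-1/e$ | $\mathcal K$ | $1/N$ |
| (B) | non-monotone, down-closed | $1/e$ | $\{v\in\mathcal K:v\le\mathbf 1-z\}$ | $1/N$ |
| (C) | monotone, general | $1/2$ | $\mathcal K-z$ | $\ln N/(2N)$ |
| (D) | non-monotone, general | $(1-h)/4$ | $\mathcal K-z$ | $\ln2/N$ |

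### 3.2 Smoothing and Local Models

Fix $\delta\in(0,1/2]$. Given a random vector $U$, define
$$X_z=(1-\delta)z+\delta U,\qquad \tilde F(z)=\mathbb E F(X_z).$$
In each setting we choose $U$ and a concave *local model* $\phi_z(v)$ for the gain in direction $v$.

**General sets.** Let $U=(U_1+U_2)/2$, where $U_1$ is uniform on $\mathcal K$ and $U_2$ is independent and uniform on the John ellipsoid of $\mathcal K$. Take $\phi_z(v)=\langle\nabla\tilde F(z),v\rangle$.

**Down-closed sets.** Delete the coordinates that vanish on $\mathcal K$, and let $c$ maximize $\sum_i\ln x_i$ over $\mathcal K$. First-order optimality gives
$$\sum_i v_i/c_i\le d\qquad(v\in\mathcal K).\tag{1}$$
Let $U=c\circ W/2$, where the $W_i$ are independent with density $2\sin^2(\pi w)$ on $[0,1]$. Put
$$m_i(a)=\mathbb E\big[F(X_z+(1-\delta)a\mathbf e_i)-F(X_z)\big].$$
Each coordinate has a list of entries $t$. An entry has a step $a_{it}$, a capacity $\kappa_{it}$ and a slope $\ell_{it}=m_i(a_{it})/a_{it}$. For step $0$, the slope is $\partial_i\tilde F(z)$. Define
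$$\phi_z(v)=\max\Big\{\sum_{i,t}u_{it}\ell_{it}:\ 0\le u_{it}\le\kappa_{it},\ \sum_tu_{it}=v_i\text{ for all }i\Big\}.\tag{2}$$
With $q=d^{1/3}$, entry $0$ has step $0$ and capacity $qc_i$. If $qc_i\mathbf e_i\in\mathcal K$, there is also an entry $1$, with step $\delta qc_i/(2(1-\delta))$ and capacity $1$.

**Unrestricted queries.** Here $F$ is monotone. Replace $\mathcal K$ by its down-closure, use case (A), and extend $F$ to $\mathbb R_+^d$ by $F(x\wedge\mathbf 1)$. Take $c$ and $W$ as above, and let $\Lambda=\lceil\log_2d\rceil$. Set
$$U_i=\frac{c_iW_i}2+\sum_{t=1}^\Lambda2^{t-1}c_iY_{it},$$
where the $Y_{it}$ are independent Poisson variables with means $\pi_t=2^{-t}/\Lambda$. Use (2) with capacities $\kappa_{it}=2^tc_i$ for $0\le t\le\Lambda$. The steps are $a_{i0}=0$ and $a_{it}=\delta2^{t-1}c_i/(1-\delta)$ for $t\ge1$.

### 3.3 Frank-Wolfe with Local Models

> **Algorithm 1.**
> 1. Choose $z_0\in\arg\min_{z\in\mathcal K}\|z\|_\infty$.
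> 2. For $t=0,\dots,N-1$:
>    - estimate the slopes of $\phi_{z_t}$ as in Appendix B, obtaining $\hat\phi$;
>    - choose $v_t\in\arg\max_{v\in\mathcal D(z_t)}\hat\phi(v)$ and set $z_{t+1}=z_t+\gamma v_t$.
> 3. With feasible queries, output a sample of $X_{z_N}$. With unrestricted queries, output a feasible point dominating $(1-\delta)z_N+\delta c$.

The model $\hat\phi$ is concave whatever the estimated slopes are, so each iteration solves a convex program.

### 3.4 Approximation Guarantees

**Theorem 1.** *Suppose Assumption 1 holds, and let $\epsilon\in(0,1)$. With $\mathrm{poly}(d,H,\sigma,1/\delta)\,\epsilon^{-3}\log(2/\epsilon)$ queries to an $\eta$-oracle, Algorithm 1 outputs $\hat x\in\mathcal K$ such that*
$$\mathbb EF(\hat x)\ge(\alpha-2\delta)\,\mathrm{OPT}-O(\Gamma\eta/\delta)-\epsilon,$$
*where:*

1. *$\Gamma=\dim\mathcal K\le d$ in cases (A)–(D) with $\mathcal Q=\mathcal K$;*
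2. *$\Gamma=d^{2/3}$ in cases (A) and (B) with $\mathcal Q=\mathcal K$ down-closed;*
3. *$\Gamma=\sqrt{d\log d}$ and $\alpha=1-1/e$ for monotone $F$ with $\mathcal Q=[0,1]^d$.*

The proof is in Appendix B.

### 3.5 Matching Lower Bounds

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. Let $d$ be sufficiently large and $\ln^2d\le L\le d^{c_0}$. Consider one of the settings*

1. *$\theta=1$ and $\mathcal Q=\mathcal K$;*
2. *$\theta=2/3$ and $\mathcal Q=\mathcal K$ down-closed;*
3. *$\theta=1/2$ and $\mathcal Q=[0,1]^d$.*

*There is a polytope $\mathcal K\ni\mathbf 0$ in this setting such that every randomized algorithm making at most $e^{L/2}$ queries has*
$$\mathrm{OPT}\ge1/4\qquad\text{and}\qquad\mathbb EF(\hat x)\le C/L$$
*for some monotone $F$ satisfying Assumption 1 with $H\le d^C$, and some deterministic $\eta$-oracle with $\eta=L^Cd^{-\theta}$.*

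Taking $L=\ln^2d$ gives Table 1. The non-monotone classes are covered because they contain the monotone functions. Taking $L$ to be a small power of $d$ shows that error $d^{-\theta+\beta}$, for small fixed $\beta>0$, forces $\exp(d^{\Omega(\beta)})$ queries. Adding $1/L$ to $F$ and rescaling gives the same lower bounds for relative errors.

In settings 1 and 2, the polytope is generated by about $e^L$ random points, one of which is the hidden target. A linear reward pointing at the target changes the value of every other generator by about $d^{-1/2}$. A query $\sum_j\lambda_jv_j$ therefore leaks a signal of size about $\|\lambda\|d^{-1/2}$. In setting 1, the objective computes an estimate $\hat\lambda$ with $\|\hat\lambda-\lambda\|=\tilde O(d^{-1/2})$ and subtracts the leak that it predicts. The remaining signal is $\tilde O(1/d)$.

A down-closed set also permits queries on single coordinates and in a box around $c/2$. If the target has $s$ nonzero coordinates, these give signals of size $1/s$ and $\sqrt s/d$. The two balance at $s=d^{2/3}$, and our construction suppresses all larger signals. The proofs are in Appendices C–E.

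## 4 Online DR-submodular Optimization under Misspecified Bandit Feedback

In round $t$, the learner plays $x_t\in\mathcal K$ and observes one answer of an $\eta$-oracle at $x_t$. Its regret is
$$\mathcal R_\alpha(T)=\alpha T\,\mathrm{OPT}-\mathbb E\sum_{t=1}^TF(x_t).$$
Using $\hat F$ in place of $F$ changes this by at most $2\eta T$. Let $\theta=1$ for general sets and $\theta=2/3$ for down-closed sets.

**Theorem 3.** *In cases (A)–(D), running Algorithm 1 and then repeating its output gives*
$$\mathcal R_{\alpha-2\delta}(T)\le O(d^\theta\eta T/\delta)+\mathrm{poly}(d,H,\sigma,1/\delta)\,T^{3/4}\log(2T).$$
*Conversely, fix $\alpha'\in(0,1]$. For large $d$, $L$ as in Theorem 2, and $T\le e^{L/2}$, every learner has a noiseless monotone instance with*
$$\mathcal R_{\alpha'}(T)\ge\frac{\alpha'T}8\min\{1,\ d^\theta\eta/L^C\}.$$

The proof is in Appendix F.

## 5 Conclusion

With exact values, monotone DR-submodular maximization has the same optimal coefficient under unrestricted queries, over down-closed sets, and over sets containing the origin. Oracle error separates these three problems, whose thresholds are $d^{-1/2}$, $d^{-2/3}$ and $d^{-1}$.

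**Limitations:** We have not optimized the logarithmic factors, the dependence on $\delta$ and $\epsilon$, or the coefficient in case (B). The hard polytopes have superpolynomially many vertices, and particular constraint families may tolerate more error.

## References

- V. Aggarwal. Adversarial resilience of Poisson-process submodular maximization over matroids, and full-bandit learning. arXiv:2608.12134, 2026.
- V. Aggarwal and Y. Lu. Online non-monotone DR-submodular maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145, 2026.
- M.-F. Balcan and N. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 2018.
- A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing. *COLT*, 2015.
- A. Bian, B. Mirzasoleiman, J. Buhmann and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. *AISTATS*, 2017.
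- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- A. Gilbert, M. Strauss, J. Tropp and R. Vershynin. One sketch for all. *STOC*, 2007.
- A. Hassidim and Y. Singer. Submodular optimization under noise. *COLT*, 2017.
- T. Horel and Y. Singer. Maximization of approximately submodular functions. *NeurIPS*, 2016.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- L. Mualem and M. Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. *AISTATS*, 2023.
- M. Narasimhan and J. Bilmes. A submodular-supermodular procedure with applications to discriminative structure learning. *UAI*, 2005.
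- G. Nie, Y. Nadew, Y. Zhu, V. Aggarwal and C. Quinn. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. *ICML*, 2023.
- M. Pedramfar and V. Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940, 2027.
- M. Pedramfar, C. Quinn and V. Aggarwal. A unified approach for maximizing continuous DR-submodular functions. *NeurIPS*, 2023.
- A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
- Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## Appendix A: Useful Lemmas

**Lemma 1** (see Lemmas 1 and 2 of Pedramfar et al., 2023). *A nonnegative, continuously differentiable DR-submodular function on the cube satisfies*
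$$F(x\vee y)\ge(1-\|x\|_\infty)F(y),\qquad\langle\nabla F(x),y-x\rangle\ge F(x\vee y)+F(x\wedge y)-2F(x).$$

Besides the Chernoff, Hoeffding and bounded-differences inequalities, we use the following standard facts (Freedman, 1975; Boucheron et al., 2013; Vershynin, 2018).

**(P1)** A sum $X$ of independent indicators satisfies $\Pr(X\ge2\mathbb EX+u)\le e^{-u}$.

**(P2)** A martingale with increments bounded by $1$ and total conditional variance at most $V$ moves by $O(\sqrt{Vu}+u)$, except with probability $2e^{-u}$.

**(P3)** A concave $1$-Lipschitz function of independent $[0,1]$-valued variables is within $u$ of its median, except with probability $4e^{-u^2/4}$ (Talagrand).

**(P4)** Let $\varepsilon_i$ be independent uniform signs. For independent $Z_i$,
$$\mathbb E\sup_f\Big|\sum_i(f(Z_i)-\mathbb Ef(Z_i))\Big|\le2\,\mathbb E\sup_f\Big|\sum_i\varepsilon_if(Z_i)\Big|.$$
For $\rho$-Lipschitz maps $g_i$ with $g_i(0)=0$, and $u$ ranging over any bounded set,
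$$\mathbb E\sup_u\Big|\sum_i\varepsilon_ig_i(u_i)\Big|\le2\rho\,\mathbb E\sup_u\Big|\sum_i\varepsilon_iu_i\Big|.$$

**(P5)** An $n\times t$ matrix with independent centered entries in $[-1,1]$ has operator norm $O(\sqrt n+\sqrt t+u)$, except with probability $2e^{-u^2}$.

## Appendix B: Proof of Theorem 1

**The smoothed function.** The function $\tilde F$ is nonnegative and DR-submodular, and it is monotone if $F$ is. We claim that
$$\tilde F(o)\ge(1-\delta)^2\,\mathrm{OPT}.$$
For $U$ in the cube, go from $o$ to $X_o$ by subtracting $\delta(o-U)_+$ and then adding $\delta(U-o)_+$. Each move is a $\delta$ fraction of a monotone segment in the cube. By concavity and nonnegativity, it retains a $1-\delta$ fraction of the value. In setting 3, monotonicity gives $F(X_o)\ge F((1-\delta)o)\ge(1-\delta)F(o)$.

Given $z_N$, the output has expected value at least $\tilde F(z_N)$. In setting 3 this follows from $\mathbb EU\le c$ and Jensen's inequality, applied to one independent coordinate at a time.

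Along the steps of the algorithm, the second derivative of $\tilde F$ is bounded in absolute value by $\tilde H=Hd$ in settings 1 and 2. In setting 3, differentiating the density of $W$ twice and using (1) gives $\tilde H=O(d^2/\delta^2)$.

**The models.** All three models satisfy $\phi_z(v)\le\langle\nabla\tilde F(z),v\rangle$ and
$$\phi_z\big((o-z)_+\big)\ge\tilde F(z\vee o)-\tilde F(z).\tag{3}$$
They are also nondecreasing when $F$ is monotone. For the linear model, these facts follow from concavity along nonnegative directions.

For model (2), concavity of $m_i$ gives $\ell_{it}\le\partial_i\tilde F(z)$. For each $v\in\mathcal K$ and each $i$, some entry has $a_{it}\le v_i\le\kappa_{it}$. Take $v=(o-z)_+$ and put all of $v_i$ on that entry. Then
$$\phi_z(v)\ge\sum_im_i(v_i)\ge\tilde F(z+v)-\tilde F(z),$$
where the last step is submodularity.

**Lemma 2.** *With $\mathrm{poly}(d,\sigma,1/\delta)/\epsilon^2$ queries in $\mathcal Q$, one can construct $\hat\phi$ such that*
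$$\mathbb E\sup_{v\in\mathcal D(z)}|\hat\phi(v)-\phi_z(v)|\le\Delta:=O(\Gamma\eta/\delta)+\epsilon/4.$$

*Proof.* We write each slope as an expectation involving values of $F$, substitute oracle answers, and average. In the normalizations below, all variances are polynomial in $d,\sigma,1/\delta$. It thus suffices to bound the bias caused by $E=\hat F-F$.

*Setting 1.* Let $k=\dim\mathcal K$. Write the John ellipsoid as $c+M\mathbb B^k$, so that $\mathcal K\subseteq c+kM\mathbb B^k$. For $u$ uniform on the unit sphere and $v\in\mathcal K-\mathcal K$, the divergence theorem gives
$$\phi_z(v)=\frac{2k(1-\delta)}\delta\,\mathbb E\Big[F\Big((1-\delta)z+\tfrac\delta2(U_1+c+Mu)\Big)\langle u,M^{-1}v\rangle\Big].$$
The queried point is feasible, and $\|M^{-1}v\|\le2k$.

For $a,b\in\mathcal K$ and $t\in[0,1]$, both $\mathcal K$ and $\mathcal K+t(a-b)$ contain $(1-t)\mathcal K+ta$. Their uniform distributions are therefore at total variation distance at most $1-(1-t)^k\le kt$. Extend $E$ by zero outside $\mathcal K$. Then $w\mapsto\mathbb E\,E(w+\delta U_1/2)$ changes at rate at most $4k\eta/\delta$ in every direction $v\in\mathcal K-\mathcal K$. The bias is $1-\delta$ times the derivative in direction $v$ of an ellipsoidal average of this function. Hence it is at most $4k\eta/\delta$.

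*Setting 2.* Let $e_{it}$ be the bias of slope $\ell_{it}$. By (2), it is enough to bound $\sum u_{it}|e_{it}|$ for every admissible $u$. Integration by parts gives
$$c_i\ell_{i0}=-\frac{4\pi(1-\delta)}\delta\,\mathbb E[F(X_z)\cot(\pi W_i)].$$
The variables $\cot(\pi W_i)$ are orthonormal, so Bessel's inequality yields
$$\sum_ic_i^2e_{i0}^2\le(4\pi\eta/\delta)^2.\tag{4}$$
Estimate $\ell_{i1}$ from its definition. This uses the feasible points $X_z$ and $X_z+\frac\delta2qc_i\mathbf e_i$, and gives $c_i|e_{i1}|\le4\eta/(\delta q)$. From $u_{i0}\le qc_i$ and (1) we have $\sum_i(u_{i0}/c_i)^2\le qd$. Therefore
$$\sum_{i,t}u_{it}|e_{it}|\le\frac{4\pi\eta}\delta\sqrt{qd}+\frac{4\eta d}{\delta q}\lesssim\frac{d^{2/3}\eta}\delta.$$

*Setting 3.* Estimate $\ell_{i0}$ as before. For $t\ge1$, use the Poisson identity
$$m_i(a_{it})=\mathbb E[F(X_z)(Y_{it}-\pi_t)]/\pi_t.$$
The variables $(Y_{it}-\pi_t)/\sqrt{\pi_t}$ are orthonormal. Bessel's inequality and (4) give $\sum_{i,t}2^tc_i^2e_{it}^2\lesssim\Lambda\eta^2/\delta^2$. Also $\sum_{i,t}u_{it}^2/(2^tc_i^2)\le\sum_iv_i/c_i\le d$. Cauchy-Schwarz finishes the proof. ∎

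**The recursion.** Let $f_t=\mathbb E\tilde F(z_t)$ and $f^*=\tilde F(o)$. In cases (B) and (D), we have $\mathbf 1-z_{t+1}\ge(1-\gamma)(\mathbf 1-z_t)$. Combining this with (3) and Lemmas 1 and 2 gives
$$f_{t+1}\ge(1-\beta\gamma)f_t+\gamma w_tf^*-\gamma(2\Delta+\gamma\tilde H/2),$$
where $(\beta,w_t)$ equals
$$(1,1),\qquad(1,(1-\gamma)^t),\qquad(2,1),\qquad(2,(1-h)(1-\gamma)^t)$$
in cases (A)–(D), respectively. After $N$ steps, the coefficients of $f^*$ are
$$1-(1-\gamma)^N,\quad(1-\gamma)^{N-1},\quad\tfrac12\big(1-(1-2\gamma)^N\big),\quad(1-h)\big((1-\gamma)^N-(1-2\gamma)^N\big).$$
Each is at least $\alpha-O(1/N)$. The errors sum to at most $2\Delta+\gamma\tilde H/2$. Choosing $N$ so that $(1+\tilde H)\log N/N$ is a small multiple of $\epsilon$ proves the theorem. ∎

## Appendix C: Tools for the Lower Bounds

Throughout Appendices C–E, $d$ is large, $c_0$ is small and $m=\lfloor e^L\rfloor$. Factors of $\log d$ are absorbed into $L^{O(1)}$.

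### C.1 Reduction to a hidden function

**Lemma 3.** *Suppose there are a random monotone DR-submodular function $F:[0,1]^d\to[0,1]$ and a fixed function $F_0$ on $\mathcal Q$ with these properties.*

- *The function $F$ is always $d^{O(1)}$-Lipschitz and has $\mathrm{OPT}\ge0.3$.*
- *For each $x\in\mathcal Q$, except with probability $4d^3e^{-L}$, we have $|F(x)-F_0(x)|\le L^{O(1)}d^{-\theta}$ and, if $x\in\mathcal K$, also $F(x)\lesssim1/L$.*

*Then Theorem 2 holds for $\mathcal K$ and $\mathcal Q$.*

*Proof.* Let the oracle return $F_0(x)$ whenever it is within the stated distance of $F(x)$, and $F(x)$ otherwise. Fix the algorithm's coins and run it against $F_0$ for at most $e^{L/2}$ queries. This fixes its queries and its output. With probability at least
$$1-(e^{L/2}+1)4d^3e^{-L}\ge1-1/L,$$
none of these points is exceptional for $F$. The real run then agrees with this one, and all its feasible points have value $O(1/L)$. Now average over the coins and choose a worst $F$.

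For smoothness, replace $F(x)$ by $\mathbb EF((1-\rho)x+\rho U)$, with $U$ uniform on the cube and $\rho=d^{-O(1)}$ small enough. This preserves monotonicity and DR-submodularity, changes values by at most $1/d$, and gives $H=d^{O(1)}$. ∎

Setting 3 of Theorem 2 now follows from the usual hidden-set example. Let $k=\lceil d/L\rceil$ and $\mathcal K=\{x\in[0,1]^d:|x|\le k\}$. Take $F(x)=x(S)/k$ for a uniform $k$-set $S$, and $F_0(x)=|x|/d$. By Hoeffding's inequality, $|F(x)-F_0(x)|\le L/\sqrt d$ except with probability $2e^{-2L}$.

### C.2 Random sets

**Lemma 4.** *Let $A_1,\dots,A_m\subseteq[n]$ contain each element independently with probability $p$, where $n\le d$ and $s=pn\ge L^2$. Except with probability $O(e^{-2L})$, the family is* regular*, meaning that $\big||A_j|-s\big|\le3\sqrt{sL}\le s/10$ for all $j$, and*
$$\sum_ju_j\,z(A_j)\le2p|u||z|+2L(|u|+|z|)\qquad\big(u\in[0,1]^m,\ z\in[0,1]^n\big).\tag{5}$$

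*Proof.* The size bound is Chernoff's inequality. Both sides of (5) are affine in $u$ and in $z$ separately, so it suffices to consider nonzero Boolean vectors. By (P1), a given pair fails with probability at most $e^{-2L(|u|+|z|)}$. There are at most $e^{L(a+b)}$ pairs with $|u|=a$ and $|z|=b$. Sum over $a,b\ge1$. ∎

### C.3 Truncated monotone closure

**Lemma 5.** *Let $V$ be finite. Let $B(z,J)$ be submodular on $[0,1]^n\times2^V$, continuous in $z$, and concave in each $z_i$. Put $\mathrm{size}(z,J)=a|z|+b|J|$, where $0\le a\le1$ and $b\ge0$. Suppose $B\ge\kappa$ whenever the size is in $[1,2]$. Then*
$$G(x)=\min\Big(\{\kappa\}\cup\{B(z,J):z\ge x,\ \mathrm{size}(z,J)\le2\}\Big)$$
*is monotone and DR-submodular. It inherits any coordinatewise Lipschitz bound that $B$ has on pairs of size at most $2$. If $G(x)<\kappa$, then every minimizer has size below $1$, and some minimizer has the form $z=x\vee\mathbf 1_T$.*

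*Proof.* Monotonicity and the size claim are immediate. From a minimizer of size below $1$, any one coordinate may range over $[x_i,1]$ without the size exceeding $2$. By concavity, an endpoint is again a minimizer. Repeating this gives $z=x\vee\mathbf 1_T$.

On a coordinate line through $x$, the function $x'\mapsto B(x'\vee\mathbf 1_T,J)$ is a concave majorant of $G$ that touches it at $x$. If $G(x)=\kappa$, the constant $\kappa$ is such a majorant. This proves coordinatewise concavity and the Lipschitz claim.

If $G(x)=\kappa$ or $G(y)=\kappa$, the submodular inequality follows from monotonicity. Otherwise, the join and meet of the two minimizers have size below $2$. They are admissible for $x\vee y$ and $x\wedge y$, so submodularity of $B$ applies. ∎

## Appendix D: Proof of Theorem 2 for Down-Closed Sets

Let $q=d^{1/3}$, $p=1/q$ and $s=q^2$. Draw $A_1,\dots,A_m\subseteq[d]$ as in Lemma 4. By that lemma and (P1), with probability $1-o(1)$ the family is regular, any two of its sets share at most $3q$ elements, and any three share at most $5L$. Let $\mathcal K$ be the down-closure of the convex hull of the vectors $\mathbf 1_{A_j}$. Write $A(J)=\bigcup_{j\in J}A_j$.

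### D.1 The objectives

Fix a hidden index $*$ and put $S=A_*$. For $J\subseteq[m]\setminus\{*\}$, define
$$sB(z,J)=\frac1{L^2}\Big(3L|z|-\sum_{j\in J}z(A_j)\Big)+Lq|J|-5L\binom{|J|}2+z\big(S\setminus A(J)\big).$$
This is affine in $z$, and adding an index to $J$ cannot increase the coefficient of any $z_i$. The second difference in two indices $j,j'$ is at most $-5L+|S\cap A_j\cap A_{j'}|\le0$. Hence $B$ is jointly submodular.

Let $k=2q/L$. For $|J|\le2k$, inequality (5) shows that the first term is at least $-|J|$. The binomial term is at most $10q|J|$ in absolute value. Thus
$$sB(z,J)\ge\tfrac12Lq|J|+z\big(S\setminus A(J)\big).\tag{6}$$
In particular, $B\ge1$ for $k\le|J|\le2k$. Apply Lemma 5 with size $|J|/k$ and $\kappa=1$. This gives a monotone DR-submodular function $F_*$ with values in $[0,1]$, which is $1$-Lipschitz in each coordinate.

For $z\ge\mathbf 1_S$, the last term of (6) is at least $|S|-3q|J|$. Hence $F_*(\mathbf 1_S)\ge0.9$.

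### D.2 What a feasible query sees

Fix $x\in\mathcal K$. Then $x\le\sum_j\lambda_j\mathbf 1_{A_j}$ for a probability vector $\lambda$, and $|x|\le1.1s$. Define
$$I=\{j:x(A_j)\ge L^2q\}.$$
By (5), $|I|\le d$. Suppose $*\notin I$. Then $F_*(x)\le B(x,\emptyset)\le4/L$, so a minimizer $(z,J)$ has $|J|<k$.

The coefficient of $z_i$ is negative exactly when $i$ lies in more than $3L$ of the sets indexed by $J$. Let $T$ be the set of such $i$. We may take $z=x\vee\mathbf 1_T$. By (5),
$$3L|T|\le(2pk+2L)|T|+2Lk,$$
so $|T|\le4k\le q$. We now use optimality of $J$ twice.

- Removing $j\in J$ changes $sB$ by at most $L^{-2}(x(A_j)+q)-Lq+13q$. This must be nonnegative, so $J\subseteq I$.
- Adding $j\notin J\cup\{*\}$ changes $sB$ by at most $Lq-L^{-2}x(A_j)$. Hence $x(A_j)\le L^3q$. This bound also holds for $j=*$, because $*\notin I$.

The second fact implies
$$\sum_{i\notin A(J)}x_i^2\le\sum_{j\notin J}\lambda_j\,x(A_j)\le L^3q.\tag{7}$$

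Let $\mathcal J$ consist of the sets $J\subseteq I$ with $|J|<k$ and $\sum_{i\notin A(J)}x_i^2\le L^3q$. Since $T\subseteq A(J)$, we have shown that for every $*\notin I$,
$$sF_*(x)=f(A_*),\qquad f(S):=\min_{J\in\mathcal J}\big[\beta_J+x(S\setminus A(J))\big].$$
The family $\mathcal J$ and the numbers $\beta_J$ depend only on $x$ and $(A_j)_{j\in I}$.

### D.3 Concentration

**Lemma 6.** *Let $f$ have the form above, and let $S$ contain each element independently with probability $p$. There is a number $\bar f$ such that $|f(S)-\bar f|\lesssim L^2$ except with probability $e^{-L}$.*

*Proof.* Let $J$ be a minimizer at an arbitrary set $S'$. Then
$$0\le f(S'\cup\{i\})-f(S')\le x_i\,\mathbf 1[i\notin A(J)].$$
So adding a uniform element increases $f$ by an amount in $[0,1]$ whose second moment is at most $L^3q/d=L^3/s$.

Generate $S$ as the set of values of $N$ independent uniform elements, where $N$ is Poisson with mean $-d\ln(1-p)\in[s,2s]$. Given $N$, expose these elements in order. Compare $f(S)$ with its value when the current element is omitted. By Jensen's inequality, each Doob increment is bounded by $1$ and has conditional variance at most $L^3/s$. For $N\le3s$, (P2) gives
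$$|f(S)-\mathbb E[f(S)\mid N]|\lesssim L^2$$
except with probability $e^{-2L}$.

The map $N\mapsto\mathbb E[f(S)\mid N]$ is $\sqrt{L^3/s}$-Lipschitz. Finally, $|N-\mathbb EN|\lesssim\sqrt{sL}$ except with probability $e^{-2L}$. ∎

The algorithm knows the family, so we need this conclusion for all queries simultaneously. Consider all pairs $(x,I)$ with $x$ on the grid of mesh $d^{-2}$ and $I\subseteq[m]$ of size at most $d$. There are at most $e^{d^2}$ pairs.

Fix a pair and condition on $(A_j)_{j\in I}$. Discard it if $\mathcal J$ is empty; otherwise $f$ is now determined. The remaining sets are independent. By Lemma 6 and (P1), at most $d^3+2$ of them violate the bound of Lemma 6, except with probability $e^{-d^3}$.

Fix a family for which this holds for every pair, together with the properties listed at the start of this appendix. For $x\in\mathcal K$, round down to the grid, which preserves feasibility and changes each $F_*$ by at most $1/d$. Let $F_0(x)=\bar f/s$ for the rounded point and its set $I$. All but $2d^3$ indices $*$ then satisfy
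$$|F_*(x)-F_0(x)|\lesssim L^2d^{-2/3},\qquad F_*(x)\lesssim1/L.$$
Lemma 3 applies with $*$ uniform. ∎

## Appendix E: Proof of Theorem 2 for General Convex Sets

Put
$$n=\Big\lfloor\frac d{1+\log_2d}\Big\rfloor,\qquad\Lambda=\lfloor\log_2(n/L^3)\rfloor,\qquad\tau_\ell=2^{-\ell}.$$
Split the coordinates into blocks $x^0,\dots,x^\Lambda$ of length $n$. Leftover coordinates vanish on $\mathcal K$ and do not affect the objectives.

For each $j\in[m]$, independently draw a vector $b_j\in\{0,1\}^n$ of density $1/L$ and sets $A_j^\ell\subseteq[n]$ of density $p_\ell=\tau_\ell/128$, for $1\le\ell\le\Lambda$. All entries are independent. Define
$$v_j=(b_j,\mathbf 1_{A_j^1},\dots,\mathbf 1_{A_j^\Lambda}),\qquad\mathcal K=\mathrm{conv}\{\mathbf 0,v_1,\dots,v_m\}.$$
Block $0$ carries the reward. Block $\ell$ will recover the convex weights of order $\tau_\ell$.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The function $\psi(t)=t(\chi(t)-\chi(t/2))$ is supported in $[1,4]$. For $t\in[0,1]$, the sum $\sum_\ell\tau_\ell\psi(t/\tau_\ell)$ telescopes to $t\chi(t/\tau_\Lambda)$. Hence every $\lambda\ge0$ with $|\lambda|\le1$ satisfies
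$$\sum_j\Big(\lambda_j-\sum_\ell\tau_\ell\psi(\lambda_j/\tau_\ell)\Big)^2\le2\tau_\Lambda\le4L^3/n.\tag{8}$$

In Sections E.1 and E.2 we fix one block and drop $\ell$. We write $s=pn\ge L^2$ and $k=6L/p\le6n/L$.

### E.1 Recovering the weights at one scale

For $z\in[0,1]^n$, let $a_j(z)=z(A_j)/|A_j|$ and $\nu(z)=|z|/n$. Call $j$ *active at $z$* if $z(A_j)\ge s/3$. For a regular family and $|z|\le n/8$, inequality (5) gives
$$\#\{j\text{ active at }z\}\le48L|z|/s\le k.\tag{9}$$
Under the same conditions, every inactive $j$ has $a_j(z)+\nu(z)<1/2$.

Define $\Psi(a,\nu)=(1-\chi(8\nu))\psi(t)$, where $t$ solves
$$(1-p)e^t+p=\frac{1-\nu}{1-a},$$
and put $\Psi=0$ if there is no solution in $[1,4]$. On the support of $\Psi$ we have $\frac34e^{-4}\le1-a\le0.4$. So $\Psi$ is smooth on $[0,1]^2$, and its derivatives of order at most two are bounded by an absolute constant $C_0$. Write $\Psi_j(z)=\Psi(a_j(z),\nu(z))$.

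**Lemma 7.** *Except with probability $O(\log d/L^2)$, the family is regular and the following holds. For every $\mu\in\mathbb R_+^m$ with $|\mu|\le1/\tau$, the vector $y=\mathbf 1-\exp(-\sum_j\mu_j\mathbf 1_{A_j})$ satisfies $|y|\le n/64$ and*
$$\sum_j\big(\Psi_j(y)-\psi(\mu_j)\big)^2\le\frac{L^{O(1)}}{p^2n}.$$

*Proof.* Regularity gives $|y|\le1.1s/\tau\le n/64$.

*Step 1: reduction to deviations.* Put $\xi=\mathbf 1-y$. For fixed $\mu$, taking expectations over the family gives
$$Z:=\mathbb E\xi_i=\prod_j(1-p+pe^{-\mu_j})\ge\frac{127}{128},\qquad\frac{\mathbb E\,\xi(A_j)}s=\frac Z{(1-p)e^{\mu_j}+p}.$$
Thus $\Psi\big(1-\mathbb E\xi(A_j)/s,\ 1-Z\big)=\psi(\mu_j)$ exactly. Let $D_0=|\xi|-nZ$ and $D_j=\xi(A_j)-\mathbb E\xi(A_j)$. Since $\Psi$ is Lipschitz,
$$|\Psi_j(y)-\psi(\mu_j)|\lesssim|D_j|/s+\sqrt{L/s}+|D_0|/n.\tag{10}$$
The left side vanishes unless $j$ is active or $\mu_j>1$. There are at most $2k$ such indices.

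We will show that, for all $\mu$ and all $J\subseteq[m]$ whose size $t\le2k$ is a power of two,
$$|D_0|\le L^{O(1)}\sqrt{n/p},\qquad\sum_{j\in J}|D_j|\le L^{O(1)}\sqrt{nt}.\tag{11}$$
For every $t\le2k$, the $t$-th largest $|D_j|$ is then at most $L^{O(1)}\sqrt{n/t}$. The squares of the $2k$ largest therefore sum to at most $L^{O(1)}n$. Squaring and summing (10) proves the lemma.

In proving (11), we may assume $\mu_j\le L$ for all $j$. Truncating at $L$ changes each $\xi_i$ by at most $e^{-L}$, and each deviation by at most $1$.

*Step 2: a Rademacher bound.* Fix a regular family, a set $R\subseteq[n]$, and coefficients $|g_i|\le\rho$. Let
$$Y=\sup_\mu\Big|\sum_{i\in R}\varepsilon_ig_i\xi_i\Big|.$$
The map $u\mapsto g_i(e^{-u}-1)$ is $\rho$-Lipschitz on $[0,\infty)$ and vanishes at $0$. Moreover, the maximum over $j$ of $|\sum_{i\in R\cap A_j}\varepsilon_i|/\sqrt{|R\cap A_j|}$, omitting empty intersections, has expectation $O(\sqrt L)$. The contraction inequality in (P4) gives
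$$\mathbb EY\lesssim\rho\sqrt{|R|}+\rho\sqrt L\,\sup_\mu\sum_j\mu_j\sqrt{|R\cap A_j|}.$$
Applying (5) with $u=\mu/L$ gives $\sum_j\mu_j|R\cap A_j|\lesssim L^2(|R|+1/p)$. By Cauchy-Schwarz,
$$\mathbb EY\lesssim\rho L^{3/2}\sqrt{(|R|+1/p)/p}.\tag{12}$$

*Step 3: proof of (11).* The membership patterns of the $n$ elements are independent, so we may symmetrize using (P4). Irregular families contribute only $O(n^2e^{-2L})$ to the resulting expectations. Taking $R=[n]$ and $g_i=1$ in (12) bounds $\mathbb E\sup_\mu|D_0|$ as required.

For the second bound, suppose first that $ts\le1/p$. Regularity then gives
$$\sum_{j\in J}|D_j|\le1.1ts\le1.1\sqrt{nt}.$$
Now suppose $ts>1/p$. Write the sum of absolute values as a maximum over signs, and symmetrize. We must bound the maximum of $\sup_\mu|\sum_i\varepsilon_ig_i\xi_i|$ over at most $(2m)^t$ vectors $g=\sum_{j\in J}\pm\mathbf 1_{A_j}$.

Fix one such vector. Let $T$ be the set of elements lying in more than $52L$ of the sets indexed by $J$. By (5),
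$$52L|T|\le\sum_{j\in J}|T\cap A_j|\le26L|T|+2Lt.$$
So $T$ contributes at most $4Lt\le4L\sqrt{nt}$.

On $R=\bigcup_{j\in J}A_j\setminus T$, we have $|R|\le1.1ts$ and $\rho=52L$. Inequality (12) gives $\mathbb EY\lesssim L^{5/2}\sqrt{nt}$. By bounded differences, $Y-\mathbb EY$ is sub-Gaussian with parameter $O(L\sqrt{ts})$. Maximizing over the vectors $g$ adds at most
$$O\big(L\sqrt{ts}\cdot\sqrt{tL}\big)\lesssim L^2\sqrt{nt}$$
to the expectation, since $ts\le12Ln$.

Finally, apply Markov's inequality with factor $L^2$ to each of the $O(\log d)$ suprema. ∎

### E.2 Making the decoder monotone and DR-submodular

For $|\omega|\le1$, put
$$P_\omega(a,\nu)=\omega\Psi(a,\nu)-C_0(a+\nu-\tfrac12)_+^2.$$
On the support of $\Psi$, every second partial derivative of the last term equals $-2C_0$. Hence both first partial derivatives of $P_\omega$ are nonincreasing in both variables. For $\omega\in[-1,1]^m$, the function
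$$B_\omega(z)=\frac{L^2|z|}s+\sum_jP_{\omega_j}(a_j(z),\nu(z))$$
is therefore DR-submodular.

When $|z|\le n/8$, only active indices contribute, each by $O(1)$. By (9),
$$\frac{L^2|z|}{2s}\le B_\omega(z)\le\frac{3L^2|z|}{2s}.\tag{13}$$
Apply Lemma 5 with $V=\emptyset$, size $16|z|/n$ and $\kappa=L^2/(32p)$. This gives a monotone, DR-submodular, $d^{O(1)}$-Lipschitz function $G_\omega$ with $0\le\tau G_\omega\le4L^2$. The next lemma shows that this closure preserves the accuracy of the decoder.

**Lemma 8.** *Let $y\in[0,1)^n$ with $|y|\le n/64$. There are sets $T_0\subseteq[n]$ and $I\subseteq[m]$, independent of $\omega$ and with $|I|\le k$, such that*
$$G_\omega(y)=\min_{T\subseteq T_0}B_\omega(y\vee\mathbf 1_T).$$
*For every $T\subseteq T_0$, only indices in $I$ contribute to $B_\omega(y\vee\mathbf 1_T)$, and*
$$\sum_j\big(\Psi_j(y\vee\mathbf 1_T)-\Psi_j(y)\big)^2\lesssim\frac{L^2}{p^2n}.$$

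*Proof.* Call $T$ *tight* if $|T|\le n/16$ and each of its elements lies in at least $30L$ sets that are active at $y\vee\mathbf 1_T$. By (5) and (9), a tight set satisfies
$$30L|T|\le14L|T|+2Lk,$$
so $|T|\le k/8\le n/32$. The union of two tight sets is therefore tight. Let $T_0$ be the largest tight set, and let $I$ be the set of indices active at $y\vee\mathbf 1_{T_0}$.

By (13), $B_\omega(y)<\kappa$. Lemma 5 provides a minimizer $z=y\vee\mathbf 1_T$ with $|z|<n/16$. Each coordinate $i\in T$ can be lowered, so $\partial_iB_\omega(z)\le0$. If $i$ lies in $r$ active sets, then
$$\partial_iB_\omega(z)\ge\frac{L^2}s-O\Big(\frac rs+\frac kn\Big)=\frac{L^2-O(r+L)}s.$$
This forces $r\ge30L$. Hence $T$ is tight and $T\subseteq T_0$. All subsets of $T_0$ are admissible in the definition of $G_\omega(y)$, which proves the formula.

Now take any $T\subseteq T_0$. By (5), $\sum_{j\in I}|T\cap A_j|\le4Lk$. Raising $T$ therefore increases the numbers $a_j$, for $j\in I$, by amounts in $[0,1]$ with total $O(Lk/s)$. It increases $\nu$ by at most $k/n=6L/s\le1$. Since $\Psi$ is Lipschitz, the squared changes sum to $O(Lk/s)=O(L^2/(p^2n))$. ∎

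### E.3 The objectives

With probability $1-o(1)$, Lemma 7 holds in every block. Fix such sets $A_j^\ell$, leaving the vectors $b_j$ random. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. By Chernoff's and Hoeffding's inequalities, (P5), and union bounds, with probability $1-o(1)$ we have
$$0.9n/L\le|b_j|\le1.1n/L,\qquad|\langle\Pi b_j,b_{j'}\rangle|\le2\sqrt{nL}\quad(j\ne j'),\tag{14}$$
$$\Big\|\sum_ju_j\Pi b_j\Big\|\lesssim\sqrt{dL}\,\|u\|\quad\text{whenever }u\text{ has at most }2d\text{ nonzero entries}.\tag{15}$$

Put $M=L^2/\sqrt n$. For a hidden index $*$, let $\omega_*=0$ and
$$\omega_j=-\frac L{nM}\langle\Pi b_*,b_j\rangle\qquad(j\ne*).$$
By (14), $|\omega_j|\le1$. Define
$$F_*(x)=\frac Ln\langle\Pi b_*,x^0\rangle+\frac{2|x^0|}n+M\sum_{\ell=1}^\Lambda\tau_\ell\,G_\omega^\ell\big(\mathbf 1-e^{-x^\ell/\tau_\ell}\big).\tag{16}$$

The linear part has nonnegative coefficients summing to $2$, and its value at $v_*$ is at least $0.9$. Each remaining term composes a monotone DR-submodular function with increasing concave maps of single coordinates, so it is monotone and DR-submodular. Together these terms are at most $4M\Lambda L^2\le1/L$. Thus $F_*/3$ is monotone, DR-submodular, $[0,1]$-valued and $d^{O(1)}$-Lipschitz, with optimum at least $0.3$.

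### E.4 Cancellation

By Carathéodory's theorem, every $x\in\mathcal K$ equals $\sum_j\lambda_jv_j$, where $\lambda\ge0$, $|\lambda|\le1$, and $\lambda$ has at most $d+1$ nonzero entries. Round $\lambda$ down to a grid of mesh $d^{-O(1)}$, fine enough to change every $F_*(x)$ by at most $1/d$. There are at most $e^{d^2}$ rounded vectors. Fix one, and continue to call it $\lambda$.

Apply Lemma 8 in each block to $y^\ell=\mathbf 1-e^{-x^\ell/\tau_\ell}$, obtaining $T_0^\ell$ and $I^\ell$. Let
$$I=\mathrm{supp}(\lambda)\cup\bigcup_\ell I^\ell.$$
This set does not depend on the vectors $b_j$. Its size is at most $d+1+12L/p_\Lambda\le2d$. For $\mathbf T=(T^\ell)_\ell$ with $T^\ell\subseteq T_0^\ell$, put
$$\hat\lambda_j(\mathbf T)=\sum_\ell\tau_\ell\,\Psi_j^\ell(y^\ell\vee\mathbf 1_{T^\ell}).$$
This vector is supported on $I$. Combine (8), Lemma 7 with $\mu=\lambda/\tau_\ell$, and Lemma 8. Since $\tau_\ell/p_\ell=128$, we obtain
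$$\|\lambda-\hat\lambda(\mathbf T)\|\le L^{O(1)}/\sqrt n\qquad\text{for every }\mathbf T.\tag{17}$$

Suppose $*\notin I$. By (14), $F_*(x)\lesssim1/L$. Substituting Lemma 8 and the definition of $\omega$ into (16) gives $F_*(x)=f(b_*)$, where
$$f(b)=\min_{\mathbf T}\Big[\beta_{\mathbf T}+\frac Ln\Big\langle b,\ \sum_{j\in I}\big(\lambda_j-\hat\lambda_j(\mathbf T)\big)\Pi b_j\Big\rangle\Big].$$
The numbers $\beta_{\mathbf T}$ depend only on $\lambda$, the fixed sets, and $(b_j)_{j\in I}$.

Condition on $(b_j)_{j\in I}$, and assume (15) holds for vectors supported on $I$. Then $f$ is concave. By (15) and (17), its Lipschitz constant is at most
$$\frac Ln\cdot O(\sqrt{dL})\cdot\frac{L^{O(1)}}{\sqrt n}\le\frac{L^{O(1)}}d.$$
By (P3), each $f(b_*)$ with $*\notin I$ is within $L^{O(1)}/d$ of the median of $f$, except with probability $e^{-L}$. These events are conditionally independent. By (P1), at most $d^3+2$ of them fail, except with probability $e^{-d^3}$.

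Take a union bound over the rounded vectors $\lambda$, and fix vectors $b_j$ satisfying all these conclusions together with (14) and (15). For $x\in\mathcal K$, choose a representation, round it, and let $F_0(x)$ be the corresponding median. All but $2d^3$ indices $*$ then satisfy
$$|F_*(x)-F_0(x)|\le L^{O(1)}/d,\qquad F_*(x)\lesssim1/L.$$
Lemma 3, applied to $F_*/3$ and $F_0/3$ with $*$ uniform, completes the proof. ∎

## Appendix F: Proof of Theorem 3

All queries of Algorithm 1 in settings 1 and 2 are feasible, so they can be played. The case $T=1$ is trivial. Otherwise, run the algorithm with $\epsilon=T^{-1/4}$. Each exploration round adds at most $1$ to the regret, and each later round adds at most $O(d^\theta\eta/\delta)+\epsilon$ in expectation. The query bound in Theorem 1 gives the first claim.

For the converse, view the $T$ actions as queries. The proof of Lemma 3 shows that, with probability at least $1-1/L$, all of them have value $O(1/L)$. Hence some instance with error $\eta_0=L^Cd^{-\theta}$ has regret at least
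$$T\big(\alpha'/4-O(1/L)\big)\ge\alpha'T/8.$$
The same argument applies after multiplying all objectives and oracles by $\min\{1,\eta/\eta_0\}$. This makes the error at most $\eta$ and scales the regret bound by the same factor. ∎
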